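# The Cost of Reusing the Assignment in Bayesian Randomization Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian randomization inference (BRI) treats the randomization distribution of a statistic as a likelihood. It uses the realized assignment twice, and its credible intervals overcover in simulations. We determine the size of this error for the constant treatment effect model. Under a flat prior, the coverage error in a balanced experiment is $O(\sqrt{\log n}/n)$ uniformly over all potential outcomes, and this rate is sharp. The bound needs no moment conditions and no central limit theorem. It extends to stratification, rerandomization, regression adjustment, and informative Gaussian priors. We also show that the flat-prior posterior is exactly an average of Fisherian confidence distributions, each computed after discarding a few treated units. For regular outcomes, we derive the leading overcoverage term and remove it by a simple reweighting.

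*Keywords:* confidence distribution, conditional randomization test, probability matching, rerandomization

## 1 Introduction

A Fisherian randomization test (FRT) is valid at every sample size and for every set of outcomes, however heavy-tailed or discrete. Huch, Feinberg, and Dempsey (2025), henceforth HFD, turn the reference distribution of such a test into a likelihood. The resulting method, Bayesian randomization inference (BRI), incorporates prior information without a model for the marginal outcome distributions. Leavitt (2023) gave an earlier construction based on a Gaussian working model.

BRI is only approximately Bayesian, because the realized assignment determines both the imputed counterfactuals and the observed statistic. HFD find that their 95% intervals cover too often in small samples, and they attribute the excess to this reuse. Their Bernstein–von Mises theorem gives first-order validity under a Berry–Esseen assumption on the randomization distribution. It gives neither the size nor the sign of the coverage error, and it does not apply when that distribution is far from Gaussian.

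We ask how much of the FRT's guarantee survives: *what is the largest coverage error that the reuse can cause, over all possible outcomes?* For constant effects and least-squares statistics, we give four results. First, in stratified designs the flat-prior posterior is an exact mixture of conditional FRTs, which makes it conservative on average in finite samples. Second, its coverage error is $O(\sqrt{\log n}/n)$ for all outcomes, even when the error of the Gaussian approximation does not vanish. Informative priors and rerandomization cost only logarithmic factors. Third, the rate is attained, by outcomes for which BRI *under*covers. Fourth, for regular outcomes the excess coverage is $2\kappa^2z\phi(z)/n+o(1/n)$, where $z$ is the Gaussian critical value and $\kappa$ is the share of posterior precision supplied by the data.

Several ingredients have precedents. Our prior-averaged criterion is that of Monahan and Boos (1992), and our flat-prior criterion is the probability matching of Welch and Peers (1963), whose theory requires a smooth parametric model. Hartigan (1969) built exact intervals from subsample means, and Luo et al. (2021) treat FRT $p$-value functions as confidence distributions. Solving for the parameter in each simulation and weighting by a Jacobian is a device of Meeds and Welling (2015) and Forneron and Ng (2016). Randomizing the position of an acceptance window is due to Fearnhead and Prangle (2012).

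The closest general guarantees concern averaged $p$-values (Rüschendorf, 1982; Meng, 1994), including nonuniformly weighted permutation $p$-values (Besag and Clifford, 1989; Ramdas et al., 2023). They give validity up to a factor of two. To our knowledge, no earlier result bounds the coverage error of a randomization-based posterior at second order.

Section 2 sets up the problem, and Section 3 gives the mixture representation. Section 4 presents the coverage results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Basic Framework

This section defines the designs, statistics, and posteriors under study.

### 2.1 Problem Setup and Assumptions

There are $n$ units with assignment vector $a\in\{0,1\}^n$ and a fixed, arbitrary vector $y_0\in\mathbb R^n$ of control potential outcomes. The units are partitioned into strata. Let $\Omega$ contain the assignments that place $n_{g1}\ge1$ units in treatment and $n_{g0}\ge1$ in control in each stratum $g$. Let $n_1$ and $n_0$ denote the totals.

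**Assumption 1.** (*Constant Effect*) The observed outcomes are $y=y_0+\theta^*a$.

**Assumption 2.** (*Known Design*) The assignment is independent of $\theta^*$ and uniform on a known set $\Omega_0\subseteq\Omega$.

Write $N=|\Omega_0|$ and $q=N/|\Omega|$. The case $q=1$ includes complete randomization and matched pairs. The case $q<1$ is rerandomization (Morgan and Rubin, 2012) with any acceptance rule.

Let $\bar a_i$ be the treated fraction in the stratum of unit $i$, and put $x=2(a-\bar a)$. The *effective sample size*
$$\nu=\|x\|^2=\sum_g\frac{4n_{g0}n_{g1}}{n_{g0}+n_{g1}}\ge 2$$
does not depend on $a$. It equals $n$ in balanced designs.

### 2.2 The Statistic

Let $M$ be the orthogonal projection that removes the stratum indicators and any pretreatment covariates. The statistic is the least-squares treatment coefficient
$$s=f(y,a)=\frac{a^\top My}{a^\top Ma}=\frac{2b^\top y}{\nu},\qquad b=\frac{\nu Mx}{\|Mx\|^2}.$$
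With one stratum and no covariates, it is the difference in means.

**Assumption 3.** (*No Severe Collinearity*) Every assignment in $\Omega_0$ satisfies $\|Mx\|^2\ge\nu/2$.

Without covariates, Assumption 3 is automatic and $b=x$. With covariates, it can be imposed as an acceptance rule.

Write $T=f(y_0,a)=s-\theta^*$ and $\sigma^2=\mathbb ET^2$. Tildes denote quantities computed from an alternative assignment $\tilde a$. Under a hypothesized effect $\theta$, BRI imputes the statistic
$$\tilde s(\theta)=f\{y+(\tilde a-a)\theta,\tilde a\}=\theta^*+\tilde T+(1-\rho)(\theta-\theta^*),\qquad \rho=\frac{\tilde b^\top x}{\nu}.\tag{1}$$
The reuse of $a$ enters through $\rho$. If $\rho$ were zero, (1) would give the true distribution of the statistic under $\theta$. Without covariates, $1-\rho=4k/\nu$, where $k$ counts the units treated under $a$ but not under $\tilde a$.

### 2.3 Model Structure

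The exact likelihood of $s$ can be flat, so we round the statistic, as in HFD's method BRI-R. Let $\bar s$ be the point nearest to $s$ on a grid of spacing $2\epsilon>0$. The BRI likelihood is
$$L(\theta)=\frac1N\sum_{\tilde a\in\Omega_0}1\{|\tilde s(\theta)-\bar s|\le\epsilon\}.$$
The term $\tilde a=a$ is constant in $\theta$, so a flat prior gives an improper posterior. We therefore also consider, for $\omega\in[0,1]$,
$$L_\omega(\theta)=\frac1N\sum_{\tilde a\in\Omega_0:\ \rho\le1-4/\nu}(1-\rho)^\omega\,1\{|\tilde s(\theta)-\bar s|\le\epsilon\}.$$
We have $0\le L-L_0\le\eta$, where $\eta$ is the largest omitted fraction of $\Omega_0$ over all $a$. Without covariates, only $\tilde a=a$ is omitted and $\eta=1/N$. In general, $\eta\le2q^{-1}e^{-\nu/64}$ for $\nu\ge8$, by (A.2) below.

We evaluate coverage in two regimes.

- **Gaussian prior** ($\tau<\infty$). The effect is drawn from the analyst's prior, $\mathrm{Normal}(0,\tau^2)$, and the grid is fixed. This is the criterion in HFD's simulations.
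- **Flat prior** ($\tau=\infty$). The effect is any fixed number, and the origin of the grid is uniformly random, which breaks ties.

Let $F_\omega$ be the posterior probability of $(-\infty,\theta^*]$ under $L_\omega$, defined arbitrarily if $L_\omega\equiv0$. When $\tau<\infty$, let $F$ be the same probability under $L$.

The credible interval $I_\alpha$ consists of the points where the posterior distribution function lies in $(\alpha/2,1-\alpha/2]$. Its coverage error is at most twice the *calibration error*
$$\mathcal E(F)=\sup_{0<\beta<1}|\Pr(F\le\beta)-\beta|,$$
and likewise for $F_\omega$.

## 3 An Exact Representation

This section takes a flat prior, no covariates, and $q=1$. Let $S$ be a proper subset of the treated units. Let $\Omega_S\subseteq\Omega$ contain the assignments that treat every unit of $S$, and put $N_S=|\Omega_S|\ge2$. With $\tilde u$ uniform on $[-\epsilon,\epsilon]$, define
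$$H_S(\theta)=\frac1{N_S-1}\sum_{\tilde a\in\Omega_S\setminus\{a\}}\Pr\{\tilde s(\theta)+\tilde u\ge\bar s\}.$$
This is a smoothed FRT $p$-value function for the experiment from which the units in $S$ have been set aside.

**Theorem 1** (Mixture Representation). *Under Assumptions 1 and 2, in the setting of this section, the following hold for every $y_0$ and $\epsilon$.*

*(a) The posterior distribution function under $L_0$ equals $\sum_Sw_SH_S(\theta)$. The weights sum to one and satisfy $w_S\propto(N_S-1)\,\mathrm B(n_1-|S|,|S|+1)$, where $\mathrm B$ is the beta function.*

*(b) Let $\eta_1=n_1(1+\log n_1)/(N-1)$. For every convex, 1-Lipschitz function $g$ on $[0,1]$,*
$$\mathbb Eg(F_0)\le\int_0^1g(t)\,dt+\eta_1.$$

Under complete randomization, the weights give $|S|=i$ a probability proportional to $\{\binom{n-i}{n_0}-1\}/(n_1-i)$. In large experiments, $|S|$ is therefore approximately geometric with mean $n_1/n_0$. In a balanced design, BRI thus discards one unit on average, performs Fisher's analysis, and averages over the choice of discarded units.

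Taking $g(t)=\{\alpha_0-2\min(t,1-t)\}_+/2$ in part (b) gives the following.

**Corollary 1.** *For every $\alpha_0\in(0,1]$, $\ \int_0^{\alpha_0}\{\Pr(\theta^*\notin I_\alpha)-\alpha\}\,d\alpha\le2\eta_1$.*

Up to the term $\eta_1$, which is exponentially small in balanced designs, BRI is conservative on average over all credibility levels above any threshold. The next section treats individual levels.

## 4 Theoretical Results

This section bounds the calibration error, shows that the bound is sharp, and computes the leading term in regular problems.

### 4.1 Theoretical Setup

Put $u=\bar s-s$, $Z=T+u=\bar s-\theta^*$, and $\vartheta=(\bar s-Z)/\tau$. Let $P$ be the law under which $a$ follows the design and $u$ is independently uniform on $[-\epsilon,\epsilon]$. Under a Gaussian prior, the conditional law $Q$ of $(a,u)$ given $\bar s$ satisfies
$$\frac{dQ}{dP}=\frac{e^{-\vartheta^2/2}}{m},\qquad m=m(\bar s)=\mathbb E_Pe^{-\vartheta^2/2}.$$
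The grid point $\bar s$ has probability $2\epsilon m/(\sqrt{2\pi}\,\tau)\le\epsilon m/\tau$. Under a flat prior, $(a,u)\sim P$, and we set $\vartheta=0$, $m=1$, and $Q=P$.

For an independent copy $(\tilde a,\tilde u)\sim Q$, define
$$U=Q(\tilde Z\ge Z\mid Z),\qquad j=1+\log\frac1{qm}.$$
The variable $U$ is exactly uniform under $Q$. It is the posterior probability of $(-\infty,\theta^*]$ for an analyst who knows the distribution of $T$.

**Lemma 1.** *Under Assumptions 1–3, there is an absolute constant $C$ such that, for every $\bar s$,*
$$Q\Big\{\sup_{\omega\in[0,1]}|F_\omega-U|>Cj^3\frac{\sqrt{\log\nu}}{\nu}\Big\}\le\frac C{\nu^2}.$$

A direct comparison would suggest an error of order $\nu^{-1/2}$, the typical size of $\rho$. Averaging over $\tilde a$ gains a second factor of $\nu^{-1/2}$, because no bounded function of $\tilde a$ can be strongly correlated with most of its coordinates.

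### 4.2 Worst-Case Calibration

**Theorem 2** (Uniform Calibration). *Let $J=1+\log(1/q)+\log\{1+(\sigma+\epsilon)/\tau\}$. Under Assumptions 1–3, there is an absolute constant $C$ such that, for every $y_0$, every $\epsilon$, and every possibly data-dependent $\omega\in[0,1]$,*
$$\mathcal E(F_\omega)\le CJ^3\frac{\sqrt{\log\nu}}\nu.$$
*If $\tau<\infty$, the unmodified BRI posterior satisfies*
$$\mathcal E(F)\le CJ^3\frac{\sqrt{\log\nu}}\nu+C\Big\{\frac{\eta(\tau+\sigma+\epsilon)}\epsilon\Big\}^{2/3}.$$

Under a flat prior, the bound does not involve the outcomes at all. Under a Gaussian prior, they enter $J$ only through the logarithm of the ratio of the standard error to the prior standard deviation. The number of strata and the number of covariates do not appear. The last term is negligible unless the grid is extremely fine.

The logarithmic factor cannot be removed, even at a fixed level such as 95%.

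**Theorem 3** (Sharpness). *Let $\alpha\in(0,1)$ not be a power of $1/2$. Consider balanced complete randomization with the difference in means. There is $c_\alpha>0$ such that, for every sufficiently large even $n$, some $y_0$ and $\epsilon$ give*
$$\Pr(\theta^*\in I_\alpha)\le1-\alpha-c_\alpha\frac{\sqrt{\log n}}n.$$
*This holds for $L_0$ with a flat prior and for $L$ with $\tau=n^3$.*

The worst-case flat-prior error is therefore of exact order $\sqrt{\log n}/n$. Theorem 3 also shows that the averaging in Corollary 1 is necessary.

### 4.3 The Leading Term

We now consider a sequence of completely randomized experiments analyzed by the difference in means. Write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function. Let $\bar y_0$ be the mean of $y_0$, and put $\delta^2=\max_i(y_{0i}-\bar y_0)^2/\sum_i(y_{0i}-\bar y_0)^2$.

**Assumption 4.** (*Regularity*) As $n\to\infty$, $n_1/n$ has a limit in $(0,1)$, $\delta\log^2n\to0$, $\epsilon/\sigma\to0$, and $(1+\sigma^2/\tau^2)^{-1}\to\kappa\in(0,1]$.

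The condition on $\delta$ holds almost surely for nondegenerate i.i.d. outcomes with a finite moment of order greater than two. Lattice outcomes are allowed.

**Theorem 4** (Second-Order Coverage). *Fix $\alpha\in(0,1)$ and $\omega\in[0,1]$, and put $z=\Phi^{-1}(1-\alpha/2)$. Under Assumptions 1, 2, and 4, the interval based on $L_\omega$ satisfies*
$$\Pr(\theta^*\in I_\alpha)=1-\alpha+\frac{2\kappa(\kappa-\omega)z\phi(z)}n+o(n^{-1}).\tag{2}$$
*If $\tau<\infty$ and $\tau/(N\epsilon)=O(n^{-2})$, the interval based on $L$ satisfies (2) with $\omega=0$. If $\omega$ is replaced by $\hat\kappa=(1+\hat\sigma^2/\tau^2)^{-1}$, where $\hat\sigma$ is the usual pooled standard error, the coverage is $1-\alpha+o(n^{-1})$.*

BRI, which has $\omega=0$, therefore overcovers at every fixed level in large regular experiments. At the other extreme, $L_1$ is proportional to the derivative of the smoothed FRT $p$-value function. Multiplying that confidence density by an informative prior *under*covers, by $2\kappa(1-\kappa)z\phi(z)/n$. Weighting each alternative assignment by $k^{\hat\kappa}$ removes the leading error while retaining the guarantee of Theorem 2.

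### 4.4 Theory Example

HFD's simulations use $\tau=10$. We take $\sigma^2$ to be their reported mean squared error for the difference in means and evaluate (2) at $\alpha=0.05$ and $\omega=0$.

| $n$ | 10 | 20 | 80 | 400 | 2000 |
|---|---|---|---|---|---|
| $\kappa$ | 0.667 | 0.801 | 0.941 | 0.988 | 0.997 |
| Coverage from (2) | 0.960 | 0.957 | 0.953 | 0.951 | 0.950 |
| Reported for BRI-A | 0.959 | 0.960 | 0.955 | 0.950 | 0.949 |

The reported values have Monte Carlo standard error 0.002. The comparison is only illustrative, since BRI-A is a Gaussian approximation to the likelihood analyzed here. HFD report the rounded likelihood itself only at $n=10$, with coverage 0.967. At that size, its constant term $1/252$ is not negligible.

## 5 Discussion

For constant effects and least-squares statistics, BRI retains the outcome-free validity of the FRT up to an error of order $\sqrt{\log n}/n$. Its calibration does not depend on the Gaussian limit by which it was originally justified. The overcoverage seen in simulations has the sign and size predicted by a second-order term that can be removed.

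Our results rely on the linearity of (1) in a scalar parameter. They do not cover rank statistics, vector parameters, or stochastic treatment effect models. We have not made the constant in Theorem 2 explicit, and we do not claim that the power of $J$ is optimal.

## References

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika*, 76:633–642.

Fearnhead, P. and Prangle, D. (2012). Constructing summary statistics for approximate Bayesian computation. *JRSS B*, 74:419–474.

Forneron, J.-J. and Ng, S. (2016). A likelihood-free reverse sampler of the posterior distribution. *Advances in Econometrics*, 36:389–415.

Goldstein, L. (2007). $L^1$ bounds in normal approximation. *Annals of Probability*, 35:1888–1930.

Hartigan, J. A. (1969). Using subsample values as typical values. *JASA*, 64:1303–1317.

Huch, E., Feinberg, F., and Dempsey, W. (2025). Robust Bayesian inference of causal effects via randomization distributions. arXiv:2511.00676.

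Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, 11:286–295.

Leavitt, T. (2023). Randomization-based, Bayesian inference of causal effects. *Journal of Causal Inference*, 11:20220025.

Luo, X., Dasgupta, T., Xie, M., and Liu, R. Y. (2021). Leveraging the Fisher randomization test using confidence distributions. *JRSS B*, 83:777–797.

Matulef, K., O'Donnell, R., Rubinfeld, R., and Servedio, R. A. (2010). Testing halfspaces. *SIAM Journal on Computing*, 39:2004–2047.

Meeds, E. and Welling, M. (2015). Optimization Monte Carlo. *Advances in Neural Information Processing Systems*, 28.

Meng, X.-L. (1994). Posterior predictive $p$-values. *Annals of Statistics*, 22:1142–1160.

Monahan, J. F. and Boos, D. D. (1992). Proper likelihoods for Bayesian analysis. *Biometrika*, 79:271–278.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Annals of Statistics*, 40:1263–1282.

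Ramdas, A., Barber, R. F., Candès, E. J., and Tibshirani, R. J. (2023). Permutation tests using arbitrary permutation distributions. *Sankhyā A*, 85:1156–1177.

Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability*, 14:623–632.

Welch, B. L. and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *JRSS B*, 25:318–329.

## A Proofs of Theoretical Results

Constants may change from line to line. They are absolute in Sections A.2 and A.3. In Sections A.4 and A.5, they may depend on the level and on the limits in Assumption 4.

### A.1 Proof of Theorem 1

For $\tilde a\ne a$, the function $\tilde s$ is affine with slope $4k/\nu$. Hence
$$\int_{-\infty}^\theta1\{|\tilde s(t)-\bar s|\le\epsilon\}\,dt=\frac{\epsilon\nu}{2k}\Pr\{\tilde s(\theta)+\tilde u\ge\bar s\}.$$
Exactly $n_1-k$ units are treated under both assignments. Summing over subsets $S$ of these units, the binomial theorem gives
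$$\sum_S\mathrm B(n_1-|S|,|S|+1)=\int_0^1\sum_St^{n_1-|S|-1}(1-t)^{|S|}\,dt=\int_0^1t^{k-1}\,dt=\frac1k.\tag{A.1}$$
Substitute (A.1) into the preceding display, sum over $\tilde a\neq a$, and exchange the two sums. This proves (a), with normalizing constant $\sum_{\tilde a\ne a}1/k$.

By permutation symmetry within strata, that constant is the same for every $a$. Given $(a,u)$, draw $S$ with probabilities $w_S$. These depend on $a$ only through the requirement $a\in\Omega_S$. Conditionally on $S$, the assignment is therefore uniform on $\Omega_S$, and $u$ remains independent and uniform. By the probability integral transform,
$$V=\frac1{N_S}\sum_{\tilde a\in\Omega_S}\Pr(\tilde T+\tilde u\ge Z\mid Z)$$
is uniform on $[0,1]$.

By (1), $|V-H_S(\theta^*)|\le1/N_S$. Since $\binom{n_1}i\mathrm B(n_1-i,i+1)=1/(n_1-i)$ and $k\le n_1$,
$$|F_0-\mathbb E(V\mid a,u)|\le\sum_S\frac{w_S}{N_S}\le\frac{\sum_{i<n_1}1/(n_1-i)}{(N-1)/n_1}\le\eta_1.$$
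Jensen's inequality gives (b). ∎

### A.2 Proof of Lemma 1

Write $\tilde{\mathbb E}$ for expectation over the copy $(\tilde a,\tilde u)\sim Q$, with the observed values fixed.

**Tail bounds.** Under the uniform law on $\Omega$, the coordinates of $x$ are centered and negatively associated (Joag-Dev and Proschan, 1983). Thus $\mathbb Ee^{v^\top x}\le\prod_i\mathbb Ee^{v_ix_i}$ whenever the entries of $v$ share a sign. Split a general $v$ into its positive and negative parts. Cauchy–Schwarz and Hoeffding's lemma then give $\mathbb Ee^{v^\top x}\le e^{\|v\|^2}$.

Assumption 3 gives $|v^\top b|\le2|(Mv)^\top x|$ and $|\rho|\le\sqrt2$. For unit vectors $v$, it follows that
$$\max\{P(|v^\top x|>t),\ P(|v^\top b|>t)\}\le2q^{-1}e^{-t^2/16}.\tag{A.2}$$
Each of $|v^\top x|$, $|v^\top b|$, and $|\vartheta|$ therefore exceeds $t$ with $Q$-probability at most $e^{j-t^2/16}$, and each has $L^p(Q)$ norm at most $C_p\sqrt j$. In particular, $(\tilde{\mathbb E}|\rho|^p)^{1/p}\le C_p\sqrt{j/\nu}$.

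Put $\chi=1\{\tilde Z\ge Z\}-U$, so that $\tilde{\mathbb E}\chi=0$ and $\tilde{\mathbb E}\chi^2=U(1-U)$. We have $\min(U,1-U)\le Q(|\tilde\vartheta|\ge|\vartheta|\mid\vartheta)$. Markov's inequality then gives
$$|\vartheta|^p\sqrt{U(1-U)}\le C_pj^{p/2}.\tag{A.3}$$

**Representation.** Put $\psi=1/(1-\rho)$ and $D=\tilde\vartheta-\vartheta$. For each $\tilde a$, substitute $\tilde u=\bar s-\tilde s(\theta)$. By (1), this means $\theta=\theta^*+\psi(Z-\tilde Z)$, with Jacobian $\psi$. We obtain
$$\int e^{-\theta^2/(2\tau^2)}L_\omega(\theta)\,d\theta=2\epsilon m\,\tilde{\mathbb E}\Psi,\qquad F_\omega-U=\frac{\tilde{\mathbb E}[\Psi\chi]}{\tilde{\mathbb E}\Psi},\tag{A.4}$$
where
$$\Psi=1\{\rho\le1-4/\nu\}\,\psi^{1-\omega}\exp\{\tilde\vartheta^2/2-(\vartheta+\psi D)^2/2\}.$$

**Expansion.** Let $\ell=j+\log\nu$ and $t_0=20\sqrt\ell$. We may assume $\ell^3\le c_0\nu$ for a small absolute constant $c_0$. Otherwise, either $j^3/\nu$ is bounded below or $\nu$ is bounded, and the lemma holds after enlarging $C$. We also restrict to $|\vartheta|\le t_0$, which fails with probability at most $e^{-24\ell}$.

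Let $Y=1+\vartheta^2+\tilde\vartheta^2$ and $G=\{|\tilde\vartheta|\le t_0,\ |\rho|\le t_0/\sqrt\nu\}$. On $G$, we have $|\rho|Y\le C\sqrt{\ell^3/\nu}\le1/5$. Taylor's theorem gives
$$\Psi=1+\rho A_1+\rho^2A_2+O(|\rho|^3Y^3)\quad\text{on }G,$$
$$A_1=1-\omega-\tilde\vartheta D,\qquad A_2=\tfrac12A_1^2+\tfrac12(1-\omega)-\tilde\vartheta D-\tfrac12D^2.$$

The complement of $G$ contributes $O(\nu^{-2})$ to the expectation of each term, for three reasons.

- We have $Q(G^c)\le2e^{-24\ell}$, so Cauchy–Schwarz handles the polynomial terms.
- We have $\Psi\,dQ/dP\le\nu/m$. By (A.2), the set $\{|\rho|>t_0/\sqrt\nu\}$ contributes at most $\nu e^{j-25\ell}$ to $\tilde{\mathbb E}\Psi$.
- On the rest of $G^c$, we have $|\psi-1|\le1/4$ and $|\tilde\vartheta|>t_0\ge|\vartheta|$. Hence $|\vartheta+\psi D|=|\tilde\vartheta+(\psi-1)D|\ge t_0/2$, and the contribution to $\tilde{\mathbb E}\Psi$ is at most $2e^{-t_0^2/8}/m$.

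Cauchy–Schwarz and (A.3) give $\tilde{\mathbb E}[|\rho|^pY^p|\chi|]\le C(j^3/\nu)^{p/2}$ for $p=2,3$. Consequently, $\tilde{\mathbb E}\Psi=1+O(\sqrt{\ell^3/\nu})\ge1/2$, and
$$\tilde{\mathbb E}[\Psi\chi]=\tilde{\mathbb E}[\rho A_1\chi]+\tilde{\mathbb E}[\rho^2A_2\chi]+O\{(j^3/\nu)^{3/2}\},\qquad\big|\tilde{\mathbb E}[\rho^2A_2\chi]\big|\le Cj^3/\nu.\tag{A.5}$$

**The linear term.** For $i=0,1,2$ and $t\in[0,1]$, define
$$v_i(t)=\tilde{\mathbb E}\big[\tilde b\,\tilde\vartheta^i\,(1\{\tilde U\le t\}-t)\big].$$
These vectors are nonrandom under $Q$. The events $\{\tilde Z\ge Z\}$ and $\{\tilde U\le U\}$ agree almost surely, so
$$\tilde{\mathbb E}[\rho A_1\chi]=\nu^{-1}x^\top\{(1-\omega)v_0(U)+\vartheta v_1(U)-v_2(U)\}.\tag{A.6}$$
Testing against unit vectors and applying Cauchy–Schwarz gives
$$\|v_i(t)\|\le Cj^{(1+i)/2}\sqrt{t(1-t)},\qquad\|v_i(t)-v_i(t')\|\le Cj^{3/2}|t-t'|^{1/2}.$$

Fix any orthogonal projection $\Pi$. Apply the tail bound to $x^\top\Pi v_i(t)$ on a grid of $O(\nu^5)$ values of $t$ with mesh at most $\nu^{-5}$. Interpolate using the second inequality above and $\|x\|=\sqrt\nu$. Outside an event of probability $C\nu^5e^{-24\ell}\le C\nu^{-2}$,
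$$|x^\top\Pi v_i(t)|\le t_0\|\Pi v_i(t)\|+C\nu^{-3/2}\quad\text{for all }t\text{ and }i.\tag{A.7}$$

Call the event on which (A.7) and $|\vartheta|\le t_0$ hold the *good event*. It does not depend on $\omega$. With $\Pi=I$, (A.3) and (A.7) bound (A.6) by $Cj^{3/2}\sqrt\ell/\nu$. Together with (A.4) and (A.5), this proves the lemma. ∎

### A.3 Proof of Theorem 2

Since $U$ is uniform under $Q$, Lemma 1 gives
$$\sup_\beta|Q(F_\omega\le\beta)-\beta|\le Cj^3\sqrt{\log\nu}/\nu.\tag{A.8}$$
Under a flat prior, $j=J$ and the proof is complete.

Otherwise, let $R_0=\tau+\sigma+\epsilon$, so that $\mathbb E\bar s^2\le R_0^2$. The interval $[-R,R]$ contains at most $R/\epsilon+1$ grid points. For $R\ge R_0$, Chebyshev's inequality therefore gives $\Pr(m\le t)\le(R_0/R)^2+2Rt/\tau$. When $R_0t\le\tau$, take $R=R_0(R_0t/\tau)^{-1/3}$. This yields, for all $t>0$,
$$\Pr(m\le t)\le3(R_0t/\tau)^{2/3}.\tag{A.9}$$
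Thus $\mathbb Ej^3\le CJ^3$, and averaging (A.8) over $\bar s$ proves the first claim.

Because $0\le L-L_0\le\eta$, (A.4) shows that on the good event
$$|F-F_0|\le\frac{3\eta\tau}{\epsilon m}.\tag{A.10}$$
So (A.8) holds for $F$ after adding $\min\{1,3\eta\tau/(\epsilon m)\}$ to its right side. By (A.9), this term has expectation at most $C(\eta R_0/\epsilon)^{2/3}$. ∎

### A.4 Proof of Theorem 3

The construction places a rare and highly unbalanced assignment pattern exactly at the critical quantile. Here $\nu=n$ and $x\in\{\pm1\}^n$, and $T$ can be any linear form in $x$. We begin with the flat prior.

**Construction.** Put $\beta=\alpha/2$ and choose the integer $r$ with $1<2^r\beta<2$. Let $d=\lfloor\frac12\log_2n\rfloor$ and $\epsilon=2^{-d-1}$, and define
$$W_0=\sum_{i=1}^dx_{r+i},\qquad W=\sum_{i=1}^d(1+2^{-i})x_{r+i},\qquad\bar W=\sum_{i=1}^d(1+2^{-i}).$$
Then $|W-W_0|<1$. Distinct patterns of these $d$ signs give values of $W$ at least $4\epsilon$ apart. Each pattern of the first $r+d$ signs has probability $2^{-r-d}\{1+O(d^2/n)\}$.

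For $\zeta\in[-d,d]$, choose $y_0$ so that
$$T=5d\sum_{i<r}(x_i-1)+\tfrac12(\bar W+\zeta)(x_r+1)+W,$$
up to an additive constant that affects neither $U$ nor $F_0$. There are three cases.

- On $G_+=\{x_1=\dots=x_r=1\}$, we have $T=\zeta$ on the rare event $\mathcal R=G_+\cap\{W_0=-d\}$, and $T\ge\zeta+2$ otherwise.
- On $G_-=\{x_1=\dots=x_{r-1}=1,\ x_r=-1\}$, we have $T=W$.
- Elsewhere, $T\le\zeta-2$.

The probability $\Pr(Z\ge\zeta)$ is continuous in $\zeta$ and equals $2^{-r}\{2-\Phi(\zeta/\sqrt d)\}+o(1)$ uniformly. Choose $\zeta$ to make it exactly $\beta$. Then $\zeta/\sqrt d$ converges to a finite limit $z_0$.

Each half of $[\zeta-\epsilon,\zeta+\epsilon]$ has probability at least $\Pr(\mathcal R)/2\ge2^{-r-2}n^{-1/2}$ under the law of $Z$. For large $n$, the event $\mathcal W=\{|U-\beta|\le C\sqrt{\log n}/n\}$ therefore implies $|Z-\zeta|\le\epsilon$. Almost every point of that interval can be produced by $\mathcal R$ and by at most one other pattern, which lies in $G_-$ and has $W_0=O(\sqrt d)$. Hence $\Pr(\mathcal R\mid Z)\ge1/3$ on $\mathcal W$.

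**The error on $\mathcal W$.** On the good event, (A.4) and (A.5) give
$$n(F_0-U)=\{1+o(1)\}\,\tilde{\mathbb E}[x^\top\tilde x;\ \tilde Z\ge Z]+O(1).$$
Given the first $r+d$ coordinates of $\tilde x$, the conditional mean of $x^\top\tilde x$ is $\sum_{i\le d}x_{r+i}\tilde x_{r+i}+O(1)$. Treating those coordinates as independent signs costs $O(d^3/n)$.

The event $\{\tilde Z\ge Z\}$ differs from $\tilde G_+\cup(\tilde G_-\cap\{\tilde W_0\ge\zeta\})$ by probability $O(d^{-1/2})$. By Cauchy–Schwarz, exchanging these events costs $O(d^{1/4})$. Symmetry and the central limit theorem now give
$$\tilde{\mathbb E}[x^\top\tilde x;\ \tilde Z\ge Z]=2^{-r}\{\phi(z_0)+o(1)\}\frac{W_0}{\sqrt d}+O(d^{1/4}).$$

Put $\Delta=2^{-r-1}\phi(z_0)\sqrt d/n$. On $\mathcal W$, we have shown that $F_0-U=-\{2+o(1)\}\Delta$ if $\mathcal R$ occurs and $F_0-U=o(\Delta)$ otherwise. Off $\mathcal W$, Lemma 1 puts $F_0$ and $U$ on the same side of $\beta$. Therefore
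$$\Pr(F_0<\beta)\ge\beta-o(\Delta)+\Pr(\mathcal R,\ \beta<U\le\beta+\Delta)-O(n^{-2})\ge\beta+\Delta/4.$$
The map $(x,u)\mapsto(-x,-u)$ sends $F_0$ to $1-F_0$, so the other tail obeys the same bound.

**The Gaussian prior.** Take $\tau=n^3$. The law of $(a,u)$ is within total variation $O(\epsilon/\tau)$ of $P$, and $|\theta^*|\le\tau\log n$ outside an event of probability $O(n^{-2})$. The function $L_0$ is supported on $|\theta-\theta^*|\le Cnd$, where the prior density then varies by a factor $1+O(n^{-3/2})$. The constant $L-L_0=1/N$ contributes exponentially small posterior mass. Thus $F$ differs from the flat-prior value of $F_0$ by $o(\Delta)$, which the preceding argument absorbs. ∎

### A.5 Proof of Theorem 4

Fix $\beta\in(0,1)$, and in this proof put $z=\Phi^{-1}(1-\beta)$. It suffices to show that
$$n\{\Pr(F_\omega\le\beta)-\beta\}\to-\kappa(\kappa-\omega)z\phi(z).\tag{A.11}$$

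Rescale so that $\sigma=1$. The covariance matrix of $x$ is $\frac\nu{n-1}(I-\mathbf 1\mathbf 1^\top/n)$. Hence $T=w^\top x$, where $w\perp\mathbf 1$, $\|w\|^2=(n-1)/\nu$, and $\max_i|w_i|\le C\delta$. If $\Pi$ is the projection orthogonal to $w$ and $\mathbf 1$, then
$$\rho=\frac{T\tilde T}{n-1}+\frac{x^\top\Pi\tilde x}\nu.\tag{A.12}$$

We use the following consequence of Goldstein (2007, Theorem 6.1). Suppose $v\perp\mathbf 1$ has norm bounded away from zero and infinity. Then $v^\top x$ is within Wasserstein distance $C\sum_i|v_i|^3$ of the centered Gaussian law with the same variance.

Put $\gamma=\bar s/\tau$ and $\lambda=\lim1/\tau$, so that $\kappa=1/(1+\lambda^2)$. Under a flat prior, both are zero. The variable $\gamma$ is uniformly sub-Gaussian. Under a Gaussian prior, it converges in law to $\mathrm{Normal}(0,1/\kappa)$. Chebyshev's inequality for $Z$ gives $1/m\le Ce^{\gamma^2}$, so $j\le C(1+\gamma^2)$.

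**Step 1: the second part of (A.12).** We show that
$$\|\Pi v_i(t)\|\le C\sqrt\delta/m.\tag{A.13}$$
This is analogous to a known property of halfspaces on the Boolean cube (Matulef et al., 2010).

Let $v$ be a unit vector in the range of $\Pi$, and let $|h|\le1$. Then $T+hv^\top x$ has variance $1+O(h^2)$, and $\sum_i|w_i+hv_i|^3\le C(\delta+|h|^3)$. By convexity and Goldstein's bound,
$$h\,\mathbb E_P[v^\top x;\ T>t]\le\mathbb E_P(T+hv^\top x-t)_+-\mathbb E_P(T-t)_+\le C(\delta+h^2).$$
Taking $h=\pm\sqrt\delta$ gives $|\mathbb E_P[v^\top x;\ T>t]|\le C\sqrt\delta$ for all $t$.

The same bound holds with $Z$ in place of $T$, since $u$ is independent under $P$. Integrating over $t$ extends it to $\mathbb E_P[v^\top x\,g(Z)]$ for any $g$ of total variation at most $C$. The quantity $m\,v^\top v_i(t)$ has this form, which proves (A.13).

**Step 2: localization.** Put $\Delta_n=n\{Q(F_\omega\le\beta)-\beta\}$ and $K_n=(\log n)^{1/4}$. By (A.8) and the Gaussian tails of $\gamma$, we have $\mathbb E[|\Delta_n|;\ |\gamma|>K_n]\to0$.

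Suppose $|\gamma|\le K_n$, and work on the good events for both $I$ and $\Pi$. By Lemma 1, $F_\omega$ and $U$ lie on the same side of $\beta$ outside $\mathcal W=\{|U-\beta|\le C\log^2n/n\}$. On $\mathcal W$, the argument for (A.3) gives $|Z|+|\vartheta|\le C\sqrt j$. Combining (A.4)–(A.7), (A.12), and (A.13), we find that on $\mathcal W$
$$n(F_\omega-U)=H+O(r_n),\qquad H=\frac n{n-1}T\,\tilde{\mathbb E}[\tilde TA_1\chi]+n\,\tilde{\mathbb E}[\rho^2A_2\chi].$$
Here $|H|\le Cj^3$ and $r_n=\sqrt{\delta j\log n}/m+o(1)$, uniformly.

Under a Gaussian prior, each grid point has probability at most $\epsilon m/\tau$. In either regime, therefore,
$$\mathbb E[r_n;\ |\gamma|\le K_n]\le CK_n^2\sqrt{\delta\log n}+o(1)\to0.$$

**Step 3: the limit of $H$.** Consider any sequence of observed values in $\mathcal W$ along which $\gamma$ converges, and write $\gamma$ also for the limit. Under $P$, the variables $\sqrt{n-1}\,\rho$ and $\tilde T$ have unit variances and covariance $T/\sqrt{n-1}\to0$. By Goldstein's bound and the Cramér–Wold device, they converge to independent standard Gaussians, with bounded moments of all orders.

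Passing to $Q$ preserves this independence. It changes the limit of $\tilde T$ to $\xi\sim\mathrm{Normal}(\mu,\kappa)$, where $\mu=\kappa\lambda\gamma$. Since $U\to\beta$, both $Z$ and $T$ converge to $\zeta=\mu+\sqrt\kappa\,z$. Thus
$$H\to h(\gamma)=\mathbb E[(\zeta\xi A_1+A_2)\chi],$$
where now $\chi=1\{\xi\ge\zeta\}-\beta$, $\tilde\vartheta=\gamma-\lambda\xi$, and $D=-\lambda(\xi-\zeta)$.

The function $h$ is a polynomial, and the convergence is uniform on $\mathcal W$ for bounded $\gamma$. Because $U$ is uniform under $Q$,
$$|\Delta_n+h(\gamma)|\le\sup_{\mathcal W}|H-h(\gamma)|+Cr_n+O(1/n).$$
The supremum is at most $C(1+\gamma^2)^3$. Uniform integrability and Step 2 then show that $-\mathbb E\Delta_n$ converges to the average of $h$ over $\mu\sim\mathrm{Normal}(0,1-\kappa)$.

**Step 4: evaluation.** The density of $\xi$ is proportional to $p(t)\phi(t)$, where $p(t)=e^{-(\gamma-\lambda t)^2/2}$. At $\omega=0$, the two coefficients are
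$$A_1^0=\frac{\{(t-\zeta)p\}'}p,\qquad A_2^0=\frac{\{(t-\zeta)^2p\}''}{2p},$$
evaluated at $t=\xi$. In general, $A_1=A_1^0-\omega$ and $A_2=A_2^0-\omega A_1^0+\omega(\omega-1)/2$.

Integrate by parts on each side of $\zeta$. The boundary terms vanish, and we obtain
$$h=\tfrac12\mathbb E[\chi(\xi^2-1)(\xi^2-\zeta^2)]-\omega\,\mathbb E[\chi\xi^2].$$
Write $\xi=\mu+\sqrt\kappa X$ with $X$ standard Gaussian, and average over $\mu$. The result is
$$2\kappa(1-\kappa)\,\mathbb E[\chi X(X-z)]+\tfrac12\kappa^2\,\mathbb E[\chi(X^2-1)(X^2-z^2)]-\omega\kappa\,\mathbb E[\chi X^2].$$
We have $\mathbb E[\chi X]=\phi(z)$, $\mathbb E[\chi X^2]=z\phi(z)$, and $\mathbb E[\chi X^4]=(z^3+3z)\phi(z)$. The first term therefore vanishes, and the remaining two sum to $\kappa(\kappa-\omega)z\phi(z)$. This proves (A.11).

**The two variants.** For the likelihood $L$, (A.10) gives $|F-F_0|=o(1/n)$ uniformly on the good event when $|\gamma|\le K_n$. For $|\gamma|>K_n$, (A.9) shows that the additional calibration error is $O(n^{-4/3})$. So (A.11) holds for $F$ with $\omega=0$.

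Finally, all bounds above are uniform in $\omega$. The pooled estimate satisfies $\hat\sigma^2=(n-1-T^2)/(n-2)$, so $\hat\kappa\to\kappa$ along every sequence in Step 3. Taking $\omega=\hat\kappa$ therefore makes the limit in (A.11) zero. ∎
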